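# When Does Matching the Oracle Certify Unlearning, and How Long Does It Take?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sepahvand et al. (2025) bound the time that noisy fine-tuning needs to unlearn by a formula containing an unknown mixing constant. In experiments, they instead record when a metric comes within 5% of its value on a retrained oracle. We ask whether such oracle values can replace the mixing constant in a guarantee, and answer this for Langevin dynamics at equilibrium on arbitrary smooth losses. For every finite list of metrics, we find the smallest $\varepsilon$ that can be certified. It is zero exactly when the forget-set likelihood is an affine combination of the metrics. Given the oracle's mean likelihood, the optimal expected fine-tuning time is $H/\varepsilon+O(1)$ on every instance, where $H$ is the squared negative Sobolev distance between the trained and retrained distributions. If the algorithm may add a drift and choose one more metric, the optimal constant becomes the squared Wasserstein-1 distance. All results hold for forget sets of any size.

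## 1 Introduction

An unlearning algorithm should turn a trained model into one distributed as if a *forget set* had never been used. The simplest candidate is to keep running noisy gradient descent on the remaining data. The difficulty is knowing when to stop.

Building on Chien et al. (2024), Sepahvand et al. (2025) show that a number of steps logarithmic in a point's per-instance privacy loss is enough. The prefactor depends on a mixing constant, which for non-convex losses is unknown or very poorly bounded. Their experiments use a different clock. They evaluate a metric, such as forget accuracy, on an *oracle* retrained from scratch, and count the epochs until fine-tuning nearly matches it.

They use this clock as a measurement and claim no guarantee for it. Could it give one? Matching a few averages seems far weaker than matching a distribution over weights. Nevertheless, one particular average suffices, and the time needed to exploit it can be determined sharply. We prove the following.

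- **Which Metrics Certify.** Let $Z_+$ and $Z_-$ be the extreme values of the oracle's mean forget-set likelihood that are consistent with the reported metrics. The best certifiable guarantee is exactly $\log(Z_+/Z_-)$. Stopped fine-tuning attains it, and no algorithm with local access to the retain loss does better (Theorem 4.3).
- **The Optimal Time to Unlearn.** Given the oracle's mean likelihood, the least expected time of a certifying stopping rule is $H/\varepsilon+O(1)$. The lower bound holds on every instance, whatever other metrics are reported (Theorem 4.5).
- **A Limit for Modified Objectives.** An added drift, such as gradient ascent on the forget set or an $L_1$ penalty, cannot reduce the constant below the squared Wasserstein-1 distance. This constant is optimal, and it can be exponentially smaller than $H$ (Theorem 4.6).

## 2 Related Work

**Unlearning.** Chien et al. (2024) certify noisy fine-tuning through log-Sobolev constants. Sepahvand et al. (2025) combine this with the per-instance accounting of Thudi et al. (2024), and leave a tight analysis for groups open. Benarroch et al. (2026) obtain per-instance and group certificates for convex objectives. Koloskova et al. (2025) handle arbitrary losses by clipping, and Ullah et al. (2021) unlearn exactly by rejection sampling and partial retraining. We know of no earlier matching upper and lower bounds on certified fine-tuning time for individual non-convex instances.

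**Unlearning Metrics.** Good scores can coexist with failed unlearning (Hayes et al., 2024). The work closest to our question is Xiao et al. (2026), who stop unlearning using per-sample reference statistics. Their guarantee concerns scalar scores modelled as Gaussian. Ours concerns the full distribution of the weights.

**Stopping Rules.** Exact sampling from an unknown Markov chain needs side information, such as the number of states (Asmussen et al., 1992; Lovász and Winkler, 1995). Our basic rule is an "extra head" rule (Liggett, 2002; Holroyd and Peres, 2005). With no slack it is essentially the balancing kernel of Last et al. (2018, Thm. 3.2), and we do not claim its exactness as new. We analyze it with queueing ideas of Loynes (1962) and Kingman (1962).

Our lower bounds use the change of measure familiar from sequential testing (Farrell, 1964; Kaufmann et al., 2016). The quantity $2H$ is the asymptotic variance of Kipnis and Varadhan (1986). The link between optimally weighted Sobolev norms and transport is due to Bouchitté and Buttazzo (2001).

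## 3 Preliminaries and Problem Setup

Weights lie in a closed ball $K\subset\mathbb R^d$ of radius $R$, with $d\ge2$. "Smooth" means $C^\infty$ on $K$. We write $\pi(\phi)=\int\phi\,d\pi$ and identify distributions with their densities.

The Rényi divergence of order $\alpha$ is $D_\alpha$, so $D_1$ is the KL divergence. The bound $\mu\le e^\varepsilon\pi$ says that $D_\infty(\mu\|\pi)\le\varepsilon$. It implies $(\alpha,\varepsilon)$-Rényi unlearning, in the one-sided sense of Sepahvand et al., for all $\alpha$.

### 3.1 Learning–Unlearning with Langevin Dynamics

Let $U$ be the retain objective and $\ell$ the total loss of the forget set. Both are smooth and include the inverse temperature, and $\ell$ is nonconstant. As in the main analysis of Chien et al., learning runs to equilibrium. The retrained and trained models thus have laws
$$\pi_U\propto e^{-U},\qquad \nu_U\propto e^{-U-\ell}.$$
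We drop the subscript when it is clear. Define the *forget-set likelihood* $L=e^{-\ell}$, and put
$$Z=\pi(L),\qquad f=L/Z=d\nu/d\pi,\qquad h=f-1,\qquad \chi^2=\pi(h^2)=e^{D_2(\nu\|\pi)}-1 .$$

Unlearning starts from $w_0\sim\nu$ and follows
$$dw_t=(-\nabla U(w_t)+b_t)\,dt+\sqrt2\,dB_t, \tag{1}$$
with normal reflection at $\partial K$. For $b=0$ this is the small-step limit of projected noisy gradient descent on the retain set.

We use standard facts about the case $b=0$. The semigroup $P_t$ is Feller and $\pi$-reversible, with spectral gap $\lambda>0$. For constants $C_0,c_0>0$ depending on $U$,
$$\|P_t\phi-\pi(\phi)\|_\infty\le C_0e^{-c_0t}\|\phi\|_\infty. \tag{2}$$
The Neumann problem $-\Delta u+\nabla U\cdot\nabla u=h$ has a smooth solution with $\pi(u)=0$.

For a smooth positive probability density $\rho$, define
$$H_\rho=\sup_\phi\frac{(\nu(\phi)-\pi(\phi))^2}{\rho(|\nabla\phi|^2)},\qquad H=H_\pi,\qquad W=\sup_{|\nabla\phi|\le1}\big(\nu(\phi)-\pi(\phi)\big), \tag{3}$$
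with suprema over smooth nonconstant $\phi$. Thus $W$ is the Wasserstein-1 distance. Integration by parts and Cauchy–Schwarz give
$$H=\pi(|\nabla u|^2)=\nu(u)=\int_0^\infty\pi(hP_th)\,dt\le\chi^2/\lambda .$$

### 3.2 Certificates from Oracle Metrics

**Definition 3.1 (Certification).** A *report* consists of finitely many bounded Borel *metrics* $g=(g_1,\dots,g_m)$ on $K$ and a vector $y$ of oracle values. We assume that
$$\mathcal C=\{U\text{ smooth}:\pi_U(g)=y\}$$
is nonempty. An algorithm given $\ell,g,y$ *certifies* $\varepsilon$ if, for every $U\in\mathcal C$, it halts almost surely from $w_0\sim\nu_U$ and its output law satisfies $\mu_U\le e^\varepsilon\pi_U$.

**Definition 3.2 (Algorithms).**

- A *guided* algorithm runs (1) with a bounded, progressively measurable drift $b$ and returns $w_\theta$ at a stopping time $\theta$. Both $b$ and $\theta$ are functions of the trajectory and an independent random seed, with no other access to $U$.
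- A *plain* algorithm is a guided algorithm with $b=0$.
- A *local* algorithm is one whose halting runs have a *trace*: a random compact Lebesgue-null set containing the output. If two objectives agree outside a closed set $A$, then from any starting point they must give the same probability of halting with a trace disjoint from $A$ and an output in a given Borel set.

Any algorithm making finitely many queries to $U$ and its derivatives is local. So is any guided algorithm, with its path as trace. Indeed, the interior part of a reflected Brownian path lies in countably many translates of a Brownian path, which is null for $d\ge2$. Girsanov's theorem extends this to bounded drifts.

An algorithm may be tailored to be fast on one particular $U$. It must be valid on all of $\mathcal C$.

## 4 Per-Instance Certification Analysis

Proofs not given here are in Appendix A.

### 4.1 A Stopping Rule

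Observe checkpoints $w_0,w_1,\dots$ at intervals of length $\eta$. Fix a threshold $c>0$, draw $\xi$ uniformly from $(0,1)$, and stop at
$$\tau=\min\Big\{k\ge0:\ \frac{\xi L(w_0)+L(w_1)+\dots+L(w_k)}{k+1}\le c\Big\}. \tag{4}$$
Equivalently, maintain the *balance* $X_0=\xi L(w_0)$, $X_k=X_{k-1}+L(w_k)-c$, and stop once $X_k\le c$.

**Lemma 4.1.** Let $(w_k)$ be any Markov chain with ergodic invariant law $\pi$, started from $f\pi$. For Borel $\varphi\ge0$,
$$\mathbb E[\varphi(w_\tau,X_\tau);\tau<\infty]\le\frac1Z\int\!\!\int_0^c\varphi(w,x)\,dx\,\pi(dw).$$
If $c\ge Z$, then $\tau<\infty$ almost surely, and the law of $w_\tau$ is at most $(c/Z)\pi$.

A threshold 5% above the oracle's mean likelihood therefore certifies $\varepsilon=\log1.05$.

**Lemma 4.2.** For the diffusion (1) with $b=0$, and $c=(1+a)Z$ with $a>0$,
$$\mathbb E[\eta\tau]\le\frac{H+\eta\chi^2/2}{a}+\min\Big\{C,\frac{\chi^2}{\lambda a}\Big\}\le\Big(\frac2\lambda+\frac\eta2\Big)\frac{\chi^2}{a},$$
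where $C$ depends only on $U$ and $\ell$.

### 4.2 Which Metrics Certify Unlearning

For a report, define
$$Z_+=\sup_{U\in\mathcal C}\pi_U(L),\qquad Z_-=\inf_{U\in\mathcal C}\pi_U(L),\qquad\varepsilon^*=\log(Z_+/Z_-).$$

**Theorem 4.3.** A plain algorithm certifies $\varepsilon^*$, and no local algorithm certifies less. Every local algorithm that halts almost surely on $\mathcal C$ also satisfies
$$\sup_{U\in\mathcal C}\|\mu_U-\pi_U\|_{\rm TV}\ge\tanh(\varepsilon^*/4).$$
Finally, $\varepsilon^*=0$ if and only if $L$ is almost everywhere a linear combination of $1,g_1,\dots,g_m$.

For example, take one forget point in binary classification at unit temperature. Then $L$ is the confidence in its label, with range $[\delta,1-\delta]$, say. If only the oracle's forget accuracy $y\in(0,1)$ is reported, then
$$Z_+=y(1-\delta)+(1-y)/2,\qquad Z_-=y/2+(1-y)\delta.$$
As $\delta\to0$, the best guarantee tends to $\log(1+1/y)>\log2$. Reporting the mean confidence instead permits exact unlearning.

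### 4.3 Time to Unlearn

Both sharp time bounds follow from one inequality.

**Theorem 4.4.** Suppose a guided algorithm certifies $\varepsilon$ from any report. For every $U\in\mathcal C$ and every smooth $\phi$,
$$\frac14\,\mathbb E_U\int_0^\theta|\nabla\phi(w_t)|^2\,dt\ \ge\ \nu(\phi)-\log\pi(e^\phi)-\varepsilon. \tag{5}$$

The reason is that the objective could be $U-\phi$, together with narrow unseen wells that restore all the reported values. The algorithm must run long enough to test against this alternative.

Write $D_1=D_1(\nu\|\pi)$. For $0<\varepsilon\le D_1/2$, take $\phi=(2\varepsilon/D_1)\log f$. Jensen's inequality gives $\pi(e^\phi)\le1$, so
$$\frac14\,\mathbb E\int_0^\theta|\nabla\ell(w_t)|^2dt\ge\frac{D_1^2}{4\varepsilon}.$$
The left side is the continuous-time, order-one analogue of the gradient-norm privacy loss of Sepahvand et al., accumulated during *unlearning*.

**Theorem 4.5.** For every $U$ and $\ell$ there is a constant $C$ with the following property. Take any report consistent with $U$ whose metrics include $L$, and any $\varepsilon\in(0,1]$. Let $T_\varepsilon$ be the infimum of $\mathbb E_U\theta$ over plain algorithms certifying $\varepsilon$. Then
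$$\Big|\,T_\varepsilon-\frac H\varepsilon\,\Big|\le C .$$
Rule (4) with $c=(1+\varepsilon)Z$ and $\eta=\varepsilon$ achieves the upper bound.

Thus a rule that knows only $Z$ is optimal on all instances at once, up to an additive constant.

**Comparison with Privacy Losses.** If $|\nabla\ell|\le G$, taking $\phi=f$ in (3) gives
$$\frac{(e^{D_2}-1)^2}{G^2e^{D_2}}\le H\le\frac{e^{D_2}-1}{\lambda},\qquad D_2=D_2(\nu\|\pi). \tag{6}$$
Without a mixing constant, the dependence on $D_2$ is therefore linear when it is small and exponential when it is large, up to the factors $G^2$ and $\lambda$.

The privacy loss does not determine the time. Let $f=1+t\varphi$, where $\varphi$ is an eigenfunction of $-\Delta+\nabla U\cdot\nabla$ with Neumann eigenvalue $\lambda'>0$ and $\pi(\varphi^2)=1$. Then
$$\chi^2=t^2,\qquad \nu(|\nabla\ell|^2)=(1+O(t))\,t^2\lambda',\qquad H=t^2/\lambda'.$$
In this family, at equal divergence, larger gradients mean faster certification.

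**Groups.** For $\ell=t\sum_x\ell_x$ and small $t$,
$$H=t^2\sum_{x,x'}\int_0^\infty{\rm Cov}_\pi(\ell_x,P_s\ell_{x'})\,ds+O(t^3).$$
The cross terms can have either sign, and an average of individual scores omits them.

### 4.4 Unlearning with a Modified Objective

**Theorem 4.6.**

(a) For any report and any $U\in\mathcal C$, every guided algorithm certifying $\varepsilon>0$ satisfies
$$\mathbb E_U\theta\ge\frac{W^2}\varepsilon-2R^2 .$$

(b) For every $U$ and $\delta>0$, there are a smooth metric $r$ and a constant $C$ such that the following holds. Given the oracle values of $L$ and $r$, each $\varepsilon\in(0,1/2]$ is certified by a guided algorithm with
$$\mathbb E_U\theta\le\frac{W^2+\delta}\varepsilon+C .$$

Part (a) holds however large the drift is. It also shows that exact unlearning by a guided algorithm, though possible in finite time, always has infinite expected time.

The metric in (b) depends on $U$. An explicit alternative is to lower the weight of the forget set gradually, along the path used in annealed importance sampling (Neal, 2001).

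**Corollary 4.7.** Let $\pi_s\propto L^s\pi$ and $V=\max_{s\in[0,2]}{\rm Var}_{\pi_s}(\ell)$. Let $\lambda_*$ be the infimum of the spectral gaps of $\pi_s$ over $s\in[0,1]$. Given the oracle values of $L^{j/N}$ for $1\le j\le N$, a guided algorithm certifies any $\varepsilon>0$. If $N\ge\sqrt V$, its expected time is at most
$$e^\varepsilon(4/\lambda_*+\eta)\,V/\varepsilon .$$

*Proof.* For $j=N-1,\dots,0$, fine-tune on $U+(j/N)\ell$. Apply (4) with likelihood $L^{1/N}$ and threshold $(1+\varepsilon/N)\,\pi(L^{(j+1)/N})/\pi(L^{j/N})$. By Lemma 4.1 and induction, the law after stage $j$ is at most $(1+\varepsilon/N)^{N-j}\pi_{j/N}$.

At each stage, $\log(1+\chi^2)$ is a second difference of $s\mapsto\log\pi(L^s)$ with spacing $1/N$. It is at most $V/N^2\le1$, so $\chi^2\le2V/N^2$. Sum Lemma 4.2 over the $N$ stages, with a factor $e^\varepsilon$ for the input laws. ∎

For example, fix $d$ and take $R=1$, $U=2G|w|^2$, and $\ell$ equal to $G$ times the first coordinate. Strong convexity gives $\lambda_*\ge4G$ and $V\le G/4$. With $\eta=1/G$, gradual removal takes expected time at most $e^\varepsilon/(2\varepsilon)$. On the other hand, a Gaussian integral gives $D_2=G/4+o(1)$ as $G\to\infty$. By (6), the constant for plain fine-tuning is $H\ge(1-o(1))e^{G/4}/G^2$.

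Finally, the rate $1/\varepsilon$ persists at every Rényi order $\alpha\ge1$.

**Proposition 4.8.** Weaken Definition 3.1 to require only $D_1(\mu_U\|\pi_U)\le\varepsilon$. Guided algorithms still need $\mathbb E_U\theta=\Omega(1/\varepsilon)$ as $\varepsilon\to0$, with a constant depending only on $U$ and $\ell$.

### 4.5 Limitations

Our sharp results concern equilibrium training and continuous time. The guarantee of rule (4) extends further. Take any ergodic fine-tuning chain with invariant law $\pi'$, such as SGLD, any trained law $\nu'$, and any $c\ge Z'=\pi'(L)$. Lemma 4.1 and data processing give
$$D_\alpha(\mu\|\pi')\le\log(c/Z')+D_\alpha(\nu'\,\|\,L\pi'/Z')$$
whenever the right side is finite. The last term accounts for finite training and discretization, and the rule does not control it.

We take oracle values as given. Since $1/Z=\nu(e^\ell)$, the value $Z$ is an expectation over the original training, as in Bayesian cross-validation (Gelfand and Dey, 1994). It may still be hard to estimate. The guarantee covers only the released weights, so the stopping time and checkpoints must stay private.

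The lower bounds require validity on all smooth objectives consistent with the report. They do not conflict with logarithmic rates under a known mixing bound. The time lower bounds also assume that the retain data enter only through (1). Except in Theorem 4.6(a), the additive constants are not explicit and may be large. We report no experiments.

## 5 Conclusion

At equilibrium, oracle metrics certify unlearning exactly to the extent that they determine the oracle's mean forget-set likelihood. Using this number in place of a mixing constant costs time of order $1/\varepsilon$. The optimal per-instance constant is $H$ for plain fine-tuning, and $W^2$ when a drift and a second metric may be chosen. Whether a similar characterization holds far from equilibrium remains open.

## A Proofs

### A.1 Lemma 4.1

The pair $(w_0,X_0)$ has law $Z^{-1}\mathbf 1\{0<x_0\le L(w)\}\,dx_0\,\pi(dw)$. Take a two-sided stationary chain, and put
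$$S_i=\sum_{j=0}^{i-1}(L(w_{-j})-c),\qquad M_0=0,\qquad M_k=c+\max_{1\le i\le k}S_i\quad(k\ge1).$$
The sequence $M_k$ is nondecreasing, since $M_1=L(w_0)>0$.

To compute the contribution of $\{\tau=k\}$, shift time so that the run starts at $-k$. Change variables to its balance at time $0$, namely $x=x_0+S_k$. Its balance at time $-i$ is then $x-S_i$.

The run stops exactly at time $0$ when $x\le c$ and $x-S_i>c$ for $1\le i\le k$. The constraint $0<x_0\le L(w_{-k})$ becomes $S_k<x\le c+S_{k+1}$. Together these conditions say that $x\in(M_k,M_{k+1}]\cap(0,c]$. Summing over these disjoint intervals gives
$$\mathbb E[\varphi(w_\tau,X_\tau);\tau<\infty]=\frac1Z\,\mathbb E_\pi\int_0^{\min(c,M_\infty)}\varphi(w_0,x)\,dx,$$
which proves the inequality.

If $c<Z$, the ergodic theorem gives $M_\infty=\infty$, so $\mathbb P(\tau<\infty)=c/Z$. By (4), $\tau$ is nonincreasing in $c$. Letting $c\uparrow Z$ shows that it is almost surely finite for every $c\ge Z$. ∎

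### A.2 Lemma 4.2

Let $v=\sum_{j\ge1}P_{j\eta}h$. By (2), the spectral gap, and the monotonicity of $t\mapsto\pi(hP_th)$,
$$\eta\|v\|_\infty\le C:=C_0\|h\|_\infty/c_0,\qquad\eta\|v\|_{L^2(\pi)}\le\chi/\lambda,\qquad\eta\,\nu(v)\le H.$$

Put $Y_k=X_k/Z$. Since $P_\eta(h+v)=v$, the process $Y_k+v(w_k)+ak$ is a martingale with bounded increments. As $Y_{k\wedge\tau}>0$, stopping at $k\wedge\tau$ shows that $\mathbb E\tau<\infty$. Optional stopping then gives
$$a\,\mathbb E\tau=\mathbb EY_0-\mathbb EY_\tau+\nu(v)-\mu(v),$$
where $\mu$ is the law of $w_\tau$.

We have $\mathbb EY_0=(1+\chi^2)/2$. By Lemma 4.1, the positive variable $Y_\tau$ has density at most $1$, so $\mathbb EY_\tau\ge1/2$.

It remains to bound $-\mu(v)$. Let $\gamma=1+a$ and $\omega=d\mu/d\pi$. Runs with $\tau=0$ and Lemma 4.1 give $\min(f,\gamma)\le\omega\le\gamma$. Since $\pi(v)=0$,
$$-\mu(v)=\pi((\gamma-\omega)v)\le a\|v\|_\infty.$$
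Checking the cases $f\le\gamma$ and $f>\gamma$ shows that $\omega^2-f^2\le2\gamma(\omega-f)$. Integrating gives $\pi(\omega^2)\le\pi(f^2)$. Hence also
$$|\mu(v)|=|\pi((\omega-1)v)|\le\chi\|v\|_{L^2(\pi)}.$$
These estimates prove the first bound. The second follows from $H\le\chi^2/\lambda$. ∎

### A.3 Hidden Wells

**Lemma A.1.** Fix a report and a local algorithm. Let $U_1$ be any smooth objective, possibly outside $\mathcal C$, with laws $\pi_1,\nu_1$. Let $q$ be the probability that the algorithm halts on $U_1$ from $w_0\sim\nu_1$. Let $\rho$ be a positive probability density, let $p\in(0,1)$, and put $\bar\pi=p\pi_1+(1-p)\rho$.

For every $\delta>0$ there are a smooth $\tilde U$ and a Borel set $J$ such that $\pi_{\tilde U}(g)=\bar\pi(g)$ and
$$\pi_{\tilde U}(J)\le p,\qquad\mu_{\tilde U}(J)\ge pq\,\frac{\pi_1(L)}{\bar\pi(L)}-\delta .$$

*Proof.* Put $\Phi=(g,L)$. By Fubini's theorem, almost every point of $K$ has probability zero of lying in the trace of a halting run on $U_1$. Let $K'$ be the set of such points that are also interior to $K$ and Lebesgue points of $\Phi$. It has full measure.

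We first match $\rho(\Phi)$ by a density concentrated near finitely many points of $K'$. Successively discard coordinates of $\Phi$ that are almost everywhere affine functions of the others. These will be matched automatically. If none remains, any single point will do.

The vector $\rho(\Phi)$ now lies in the interior of the convex hull of $\Phi(K')$. Otherwise some nonconstant affine function would be nonnegative on $\Phi(K')$ and nonpositive at $\rho(\Phi)$. It would then vanish at $\Phi(w)$ for almost every $w$, a contradiction. Hence $\rho(\Phi)$ is interior to the convex hull of $\Phi(A)$ for some finite $A\subset K'$.

Let $A_t$ be the closed $t$-neighbourhood of $A$. The average of $\Phi$ against a standard mollifier of radius $t$ at $z\in A$ tends to $\Phi(z)$. So for small $t$, some mixture $\rho_t$ of these mollifiers satisfies $\rho_t(\Phi)=\rho(\Phi)$. Define
$$\tilde U=U_1-\log\Big(1+\frac{(1-p)\rho_t}{p\,\pi_1}\Big),\qquad J=K\setminus A_t .$$

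Then $\pi_{\tilde U}=p\pi_1+(1-p)\rho_t$. This law has the same means of $g$ and $L$ as $\bar\pi$, and gives $J$ mass at most $p$. It follows that
$$\nu_{\tilde U}\ge p\,\frac{\pi_1(L)}{\bar\pi(L)}\,\nu_1 .$$
Since $\tilde U=U_1$ outside $A_t$, locality gives
$$\mu_{\tilde U}(J)\ge p\,\frac{\pi_1(L)}{\bar\pi(L)}\;\mathbb P_{U_1}(\text{the run halts with trace disjoint from }A_t).$$
The trace is compact and almost surely misses $A$. The last probability therefore tends to $q$ as $t\downarrow0$. ∎

### A.4 Theorem 4.3

By Lemma 4.1, rule (4) with $c=Z_+$ certifies $\varepsilon^*$.

For the converse, take $U_1,U_2\in\mathcal C$ with laws $\pi_1,\pi_2$, and put $z=\pi_1(L)/\pi_2(L)$. Apply Lemma A.1 with $\rho=\pi_2$. Here $q=1$ and $\tilde U\in\mathcal C$, and
$$\pi_{\tilde U}(J)\le p,\qquad\mu_{\tilde U}(J)\ge\frac{pz}{pz+1-p}-\delta .$$
Letting $\delta\to0$ and then $p\to0$ shows that certifying $\varepsilon$ requires $e^\varepsilon\ge z$. Taking $p=1/(1+\sqrt z)$ instead gives total variation at least $(\sqrt z-1)/(\sqrt z+1)-\delta$. Both lower bounds follow as $z\to Z_+/Z_-$.

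If $L$ is in the span of $1$ and $g$, then clearly $\varepsilon^*=0$. Otherwise the functional $\psi\mapsto\int\psi L$ on smooth functions is not a linear combination of $\int\psi$ and the $\int\psi g_i$. So some smooth $\psi$ has $\int\psi=0$ and $\int\psi g=0$, but $\int\psi L\ne0$. For small $t\neq0$, the objective $-\log(\pi_1+t\psi)$ lies in $\mathcal C$ and has a different value of $Z$ from $U_1$. Hence $\varepsilon^*>0$. ∎

### A.5 Theorem 4.4

Let $U_1=U-\phi$. Then $\pi_1=e^\phi\pi/\pi(e^\phi)$ and $\nu_1=e^\phi\nu/\nu(e^\phi)$, so
$$\pi_1(f)=\frac{\nu(e^\phi)}{\pi(e^\phi)},\qquad D_1(\nu\|\nu_1)=\log\nu(e^\phi)-\nu(\phi). \tag{7}$$

Write ${\rm osc}\,\phi=\max\phi-\min\phi$, and choose $0<p<e^{-{\rm osc}\,\phi}$. The density $\rho=(\pi-p\pi_1)/(1-p)$ is positive, and $\bar\pi=\pi$. Lemma A.1 gives $\tilde U\in\mathcal C$ with
$$\pi_{\tilde U}(J)\le p,\qquad\mu_{\tilde U}(J)\ge pq\,\pi_1(f)-\delta. \tag{8}$$
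The algorithm is valid on $\tilde U$, and $\delta$ is arbitrary. Therefore
$$-\log q\ge\log\pi_1(f)-\varepsilon. \tag{9}$$

Let $\mathbb P$ and $\mathbb Q$ be the laws of the seed and trajectory under $(U,\nu)$ and $(U_1,\nu_1)$, respectively. The added drift $b$ is the same function of the seed and trajectory in both. The total drifts thus differ by exactly $\nabla\phi$.

By Girsanov's theorem, the KL divergence of $\mathbb P$ from $\mathbb Q$ up to time $\theta\wedge t$ is
$$D_1(\nu\|\nu_1)+\frac14\,\mathbb E_U\int_0^{\theta\wedge t}|\nabla\phi(w_s)|^2ds .$$
Apply data processing to the event $\{\theta\le t\}$. As $t\to\infty$, its probability tends to $1$ under $\mathbb P$ and to $q$ under $\mathbb Q$. Lower semicontinuity of binary KL gives
$$-\log q\le D_1(\nu\|\nu_1)+\frac14\,\mathbb E_U\int_0^\theta|\nabla\phi(w_s)|^2ds. \tag{10}$$
Combining (7), (9) and (10) proves (5). ∎

### A.6 Theorem 4.5

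The upper bound follows from Lemmas 4.1 and 4.2 with $a=\eta=\varepsilon$.

For the lower bound, let $\psi=\int_0^\infty P_t(|\nabla u|^2-H)\,dt$. It is bounded and continuous by (2) and the Feller property. The process
$$\psi(w_t)+\int_0^t(|\nabla u(w_s)|^2-H)\,ds$$
is a martingale. Stopping at $\theta\wedge t$ and letting $t\to\infty$ gives
$$\mathbb E\int_0^\theta|\nabla u(w_s)|^2ds\le H\,\mathbb E\theta+2\|\psi\|_\infty .$$

Apply (5) to $\phi=su$. We have $\nu(u)=H$, and Hoeffding's lemma gives $\log\pi(e^{su})\le s^2\|u\|_\infty^2/2$. Hence
$$sH-\varepsilon\le\frac{s^2}4\big(H\,\mathbb E\theta+2\|\psi\|_\infty+2\|u\|_\infty^2\big).$$
Taking $s=2\varepsilon/H$ yields
$$\mathbb E\theta\ge\frac H\varepsilon-\frac{2(\|\psi\|_\infty+\|u\|_\infty^2)}H .$$
The last term does not depend on the report. ∎

### A.7 Theorem 4.6

**Part (a).** Apply (5) to $s\phi$, where $|\nabla\phi|\le1$ and $s>0$. Since ${\rm osc}\,\phi\le2R$, Hoeffding's lemma gives $\log\pi(e^{s\phi})\le s\pi(\phi)+s^2R^2/2$. Taking the supremum over $\phi$,
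$$sW-\varepsilon\le\frac{s^2}4(\mathbb E\theta+2R^2).$$
Set $s=2\varepsilon/W$.

**Part (b), step 1: every $H_\rho$ is achievable.** Let $\rho$ be a smooth positive probability density, and put $r=\rho/\pi$. Choose $\kappa>0$ with $\kappa r\le\frac12\min f$, and then an integer $N$ with $|h|/N\le\kappa r/2$. These choices do not depend on $\varepsilon$. Define
$$\varepsilon'=\varepsilon-\varepsilon^2,\qquad a=\frac{\varepsilon'}{N\kappa},\qquad L_*=1+\frac h{N\kappa r},\qquad f_j=1+\Big(1-\frac jN\Big)h+ja\kappa r .$$
Then $L_*\ge1/2$, and $\kappa rL_*\le\frac34\min f\le f_j$ for $0\le j\le N$.

The algorithm uses fresh randomness in each stage and checkpoint spacing $\eta=a$.

1. For $j=1,\dots,N$, toss a coin with success probability $\kappa rL_*/f_{j-1}$, evaluated at the current weights. On success, run (1) with $b=\nabla\log r$, and stop by (4) with likelihood $L_*$ and threshold $1+a$. On failure, keep the weights.
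2. Run (1) with $b=0$, and stop by (4) with likelihood $1+\varepsilon'r$ and threshold $1+\varepsilon$.

*Validity.* Let $\tilde\pi$ be the retrained law of any objective consistent with the report. Then $\tilde\pi(h)=0$ and $\tilde\pi(r)=1$, and the trained law is $f_0\tilde\pi$. The diffusion in item 1 has invariant law $r\tilde\pi$, under which $L_*$ has mean $1$.

Suppose the law before stage $j$ is at most $f_{j-1}\tilde\pi$. The part selected by the coin is at most $\kappa L_*r\tilde\pi$. By Lemma 4.1, it becomes at most $(1+a)\kappa r\tilde\pi$. The unselected part is at most $(f_{j-1}-\kappa r-h/N)\tilde\pi$. These two bounds add up to $f_j\tilde\pi$.

After $N$ stages the law is at most $(1+\varepsilon'r)\tilde\pi$. Since $1+\varepsilon'r$ has mean $1+\varepsilon'<1+\varepsilon$, Lemma 4.1 bounds the final law by $(1+\varepsilon)\tilde\pi$. The same lemma shows that every stage halts almost surely.

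*Time on $U$.* By (3), the Sobolev constant for invariant law $\rho$ and likelihood $L_*$ is $H_\rho/(N\kappa)^2$. The selected part at each stage is at most $\kappa L_*\rho$. Lemma 4.2 bounds the total expected time of item 1 by
$$N\kappa\Big(\frac{H_\rho}{(N\kappa)^2a}+O(1)\Big)=\frac{H_\rho}{\varepsilon'}+O(1)=\frac{H_\rho}\varepsilon+O(1).$$
In item 2, the input law is at most $1+\varepsilon'$ times the starting law of Lemma 4.2. The corresponding $\chi^2$ is at most $\varepsilon^2{\rm Var}_\pi(r)$, and the relative slack is $\varepsilon^2/(1+\varepsilon')$. The second bound of that lemma gives expected time $O(1)$.

**Step 2: $\inf_\rho H_\rho\le W^2$.** This is a smooth form of the mass optimization duality of Bouchitté and Buttazzo (2001). We give a direct proof.

Let $(\zeta_0,\zeta_1)$ couple $\pi$ and $\nu$ with $\mathbb E|\zeta_1-\zeta_0|=W$. Let $\zeta$ be independent and uniform on $K$. For $s\in(0,1)$, put
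$$z_t=(1-s)\big((1-t)\zeta_0+t\zeta_1\big)+s\zeta\in K,\qquad 0\le t\le1 .$$
Given $(\zeta_0,\zeta_1)$, the velocity $z_1-z_0$ is fixed and $z_t$ has a uniformly bounded density. Integrating along these segments gives a bounded vector field $F_s$ with
$$\mathbb E[\phi(z_1)-\phi(z_0)]=\int F_s\cdot\nabla\phi,\qquad\int|F_s|\le W .$$

As $s\to0$, the densities of $z_0$ and $z_1$ converge in $L^2$ to $\pi$ and $\nu$. By the Poincaré inequality on $K$, the functional
$$\phi\mapsto\nu(\phi)-\pi(\phi)-\int F_s\cdot\nabla\phi$$
is bounded by $o(1)\|\nabla\phi\|_{L^2}$. The Riesz theorem represents it by a field of $L^2$ norm $o(1)$. Thus, for every $\delta'>0$, there is a field $F\in L^2$ with
$$\nu(\phi)-\pi(\phi)=\int F\cdot\nabla\phi\quad\text{for all smooth }\phi,\qquad\int|F|\le W+\delta' .$$

Cauchy–Schwarz gives $H_\rho\le\int|F|^2/\rho$. Choose smooth $k_n\ge\delta'$ converging to $|F|+\delta'$ in $L^1$ and almost everywhere, and let $\rho_n=k_n/\int k_n$. By dominated convergence,
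$$\limsup_nH_{\rho_n}\le\int(|F|+\delta')\int\frac{|F|^2}{|F|+\delta'}\le\big(W+\delta'+\delta'\,{\rm vol}\,K\big)(W+\delta').$$
Letting $\delta'\to0$ proves the claim. Applying step 1 to a density with $H_\rho\le W^2+\delta$ proves (b). ∎

### A.8 Proposition 4.8

Choose a smooth $\psi$ with $\nu(\psi)-\pi(\psi)=1$. Put $\beta=1+{\rm osc}\,\psi$ and $s=9\beta\varepsilon$. For small $\varepsilon$, use the construction of A.5 with $\phi=s\psi$ and $p=1-\beta s<e^{-{\rm osc}\,\phi}$. Equations (7), (8) and (10) do not use the divergence guarantee, so they still hold. In particular, $\pi_1(f)=1+s+O(s^2)$.

Suppose $q\ge1-s/4$. For small $s$ and $\delta=s^2$, (8) gives
$$\pi_{\tilde U}(J^c)\ge\beta s,\qquad\mu_{\tilde U}(J^c)\le(\beta-\tfrac12)s .$$
For $x\le x'$, the binary divergence ${\rm kl}(x\|x')$ decreases in $x$, increases in $x'$, and is at least $(x'-x)^2/(2x')$. Hence $D_1(\mu_{\tilde U}\|\pi_{\tilde U})\ge s/(8\beta)>\varepsilon$, a contradiction.

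Therefore $-\log q\ge s/4$. By (7) and (10), $-\log q\le O(s^2)(1+\mathbb E_U\theta)$. It follows that $\mathbb E_U\theta=\Omega(1/s)=\Omega(1/\varepsilon)$. ∎
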